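# Exponential Limits on Block-Model Adversaries in Graphon Kullback–Leibler Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense network model can be stress-tested by searching a Kullback–Leibler (KL) ball of graphon laws for the largest expected loss. Papamichalis, Ruane, Lunagómez and Chandna (2026) explore this ball through stochastic block models, leaving the number of blocks unspecified. How large must it be? For $n$-vertex graphs and bounded losses, the worst-case answer is $2^{n+o(n)}$.

First, center the ball at the Erdős–Rényi law $G(n,1/2)$ and fix a radius $C\in(0,1]$. For large $n$ there is a $[0,1]$-valued graph invariant whose mean some graphon in the ball raises by a constant multiple of $\sqrt C$. No block model in the ball with at most $2^{n-10\sqrt{n\log_2 n}}$ blocks raises it by more than $2/\sqrt n$. Second, $n^{10}2^n$ blocks suffice, up to $1/n$ in risk and radius, for every such loss and every working graphon with values in $[2^{-n},1-2^{-n}]$. Third, approximating a random dot product graph of unrestricted dimension in total variation takes $\exp\Theta(n^{2/3})$ blocks in the worst case. This falls to $\exp\Theta(\sqrt n)$ when edge probabilities lie in $[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon\in(0,1/4]$.

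## 1. Introduction

Graphons describe exchangeable networks without committing to a parametric form, which makes them a natural class of alternatives to a fitted model. In the spirit of Watson and Holmes (2016), one surrounds the fitted law by a KL ball and asks how badly a decision can fare inside it.

The ball is infinite-dimensional, so any search must be restricted. Papamichalis et al. (2026, Section 2.1) restrict it to step graphons with $K$ blocks. Their Theorem S.1 gives an irreducible Markov chain on these models. It extends to random dot product graphs by approximation in cut norm, with $n$ fixed and $K$ as large as necessary. We ask how far this reduction can be made quantitative:

> *How many blocks are needed before a search over block models detects the risk present in the full graphon neighborhood?*

**Approximating a graphon versus approximating its law.** Approximation by step functions is well understood in $L^2$ and in cut norm (Airoldi et al., 2013; Klopp and Verzelen, 2019; Issartel, 2021). A KL ball concerns the law of the whole $n$-vertex graph, for which standard tools give weak bounds. The counting lemma (Borgs et al., 2008, Theorem 2.7) and the concentration of sampled subgraph densities (Lovász, 2012, Chapter 10) treat one subgraph at a time. Summing over subgraphs shows that $2^{O(n^2)}$ blocks suffice.

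The closest lower bound we know concerns induced-universal graphs. A graph containing every $n$-vertex graph needs at least $2^{(n-1)/2}$ vertices (Moon, 1965), and this is asymptotically exact (Alon, 2017). That argument compares the $n\log_2K$ bits in the labels with the $\binom n2$ bits in the graph. It ignores the edge noise available to a block model, and it cannot reach beyond $2^{n/2}$.

**Least-favorable models near the Erdős–Rényi law.** Our first goal is to show that the correct number is about $2^n$, the square of this counting threshold. The lower bound holds in a ball of arbitrarily small fixed radius around a one-block model. It rests on a graphon whose law is close to $G(n,1/2)$, although the graph exposes nearly $n$ bits of the latent positions of a few vertices. The argument applies to every sufficiently small family of candidate laws, so it also determines the metric entropy of the ball to exponential order.

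Our second goal is to quantify the extension to random dot product graphs. We find the logarithm of the required number of blocks, and the required accuracy in cut norm, each up to absolute constants.

Several tools are borrowed. The upper bound applies soft covering (Wyner, 1975; Han and Verdú, 1993) one vertex at a time. The lower bound uses a second moment of the likelihood ratio, as is usual for planted models (Mossel et al., 2015). The exponent $2/3$ appears, up to logarithms, in the work of Wu et al. (2022) on linear prediction under logarithmic loss. Our bound without logarithms uses the projected gradient method of Zinkevich (2003).

Section 2 fixes notation and Section 3 gives the general upper bounds. Section 4 contains the main lower bound, Section 5 treats random dot product graphs, and Section 6 discusses limitations. All proofs follow the references.

## 2. Background and setup

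### 2.1 Exchangeable network models

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a probability space. Its law $P_W$ on graphs with vertex set $[n]$ is obtained by drawing independent positions $x_1,\dots,x_n$ and joining each pair independently with probability $W(x_i,x_j)$. A *$K$-block model* is a graphon on at most $K$ points, with arbitrary masses and edge probabilities.

Throughout, $Q$ is the law of $G(n,1/2)$, $Pg$ is the integral of $g$ under $P$, and
$$N=\binom n2,\qquad \kappa_n=\sqrt{n\log_2 n},\qquad (d)_n=d(d-1)\cdots(d-n+1).$$
Total variation distance is written $\mathrm{TV}$, and $\log$ is the natural logarithm.

### 2.2 Graphon neighborhoods and robust risk

For a working graphon $W^\star$, the ball of Papamichalis et al. (2026) is
$$\Gamma_C=\{P_W:\ \mathrm{KL}(P_W\Vert P_{W^\star})\le C\}.$$
Let $\Gamma_C^K$ consist of its $K$-block members. A *loss* is an isomorphism-invariant function $\ell$ from graphs on $[n]$ to $[0,1]$, representing the cost of a fixed action on the realized network. The baseline, robust and block-restricted risks are
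$$\rho_0=P_{W^\star}\ell,\qquad \rho(C)=\sup_{P\in\Gamma_C}P\ell,\qquad \rho_K(C)=\sup_{P\in\Gamma_C^K}P\ell .$$
Pinsker's inequality gives $\rho(C)\le\rho_0+\sqrt{C/2}$.

## 3. General approximation theory for block-model adversaries

### 3.1 A sufficient number of blocks

The relevant complexity is that of one row of the adjacency matrix.

**Definition 3.1 (Row complexity).** For $x\in\Omega$, $y\in\Omega^{n-1}$ and $a\in\{0,1\}^{n-1}$, put
$$p(a\mid x,y)=\prod_jW(x,y_j)^{a_j}\bigl(1-W(x,y_j)\bigr)^{1-a_j},\qquad S_n(W)=\sup_y\sum_a\sup_x p(a\mid x,y).$$

This is the sum of Shtarkov (1987) for the family of row laws. It satisfies $1\le S_n(W)\le2^{n-1}$.

**Theorem 3.2 (Block approximation of graph laws).** Let $n\ge2$.

1. For every graphon $W$ and every $K\ge4n^2$, some $K$-block model $W'$ satisfies
$$\mathrm{TV}(P_W,P_{W'})\le n\sqrt{S_n(W)/K}.$$
2. If $W^\star$ takes values in $[2^{-n},1-2^{-n}]$ and $K\ge n^{10}2^n$, then for every loss and every $C\ge0$,
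$$\rho_K(C+1/n)\ge\rho(C)-n^{-4}.$$

### 3.2 The accuracy required in cut norm

Write $\|V\|_\square=\sup_{A,A'}\bigl|\int_{A\times A'}V\bigr|$.

**Proposition 3.3 (Cut norm and total variation).** Let $n\ge4$. Any two graphons on a common space satisfy
$$\mathrm{TV}(P_U,P_W)\le2n^22^{n/2}\,\|U-W\|_\square .$$
There are graphons with $\|U-W\|_\square\le8n^{-2}2^{-n/2}$ and $\mathrm{TV}(P_U,P_W)\ge1/10$.

Thus a cut-norm approximation controls the graph law uniformly only at accuracy of order $n^{-2}2^{-n/2}$. Theorem 3.2 does not pass through the cut norm.

## 4. Lower bounds in the Erdős–Rényi neighborhood

In this section $W^\star\equiv1/2$, so that $P_{W^\star}=Q$.

### 4.1 Restricted searches and robust risk

**Theorem 4.1 (Arbitrary families of adversaries).** There is an absolute constant $c>0$ with the following property. Let $C\in(0,1]$ and $n\ge n_0(C)$. Let $\mathcal F$ be any family of laws on $n$-vertex graphs with $\log|\mathcal F|\le4^{n-9\kappa_n}$. Then there is a loss $\ell$ such that
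$$\rho(C)\ge\rho_0+c\sqrt C,$$
while
$$|P\ell-\rho_0|\le\frac{1+\mathrm{KL}(P\Vert Q)}{4\sqrt n}\qquad\text{for every }P\in\mathcal F.$$

**Theorem 4.2 (Worst-case number of blocks).** Let $C\in(0,1]$ and $n\ge n_0(C)$. There is a loss with $\rho(C)\ge\rho_0+c\sqrt C$ and
$$\rho_K(C')\le\rho_0+\frac{1+C'}{\sqrt n}\qquad\text{for all }K\le2^{n-10\kappa_n}\text{ and all }C'\ge0 .$$
In particular, fix $0<\eta<c\sqrt C$, and let $K_n^\star$ be the least $K$ such that $\rho_K(C+\eta)\ge\rho(C)-\eta$ for every loss. For all large $n$,
$$2^{n-10\kappa_n}\le K_n^\star\le n^{10}2^n .$$

**Corollary 4.3 (Size of the neighborhood).** For fixed $C\in(0,1]$ and $0<\eta<c\sqrt C$, a smallest $\eta$-net of $\Gamma_C$ in total variation, with centers in $\Gamma_C$, has $\exp(4^{n+o(n)})$ elements.

**Interpretation.** The full ball produces risk inflation of the largest order that Pinsker's inequality allows. Block models below the threshold detect a vanishing fraction of it, even when their own radius is enlarged to any $o(\sqrt n)$.

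This can change the decision. Suppose a second action has constant loss $\rho_0+c\sqrt C/2$. The full robust criterion selects that action, while the restricted criterion selects the action with loss $\ell$.

### 4.2 A graphon with ranked vertices

Fix $\theta_0\in(0,1/25]$ and take $n$ large. Set
$$b=\lceil4\kappa_n\rceil+1,\qquad M=2^{n-b},\qquad B=\binom b2 .$$
Let $d$ be the least integer with $(d)_n\ge2^B/\theta_0$, and put $\theta=2^B/(d)_n$. Since $B/n=8\log_2n+o(1)$, we have $d\sim n^8$. Also $\theta\le\theta_0$, and $\theta\to\theta_0$ because $(d)_n/(d-1)_n\to1$.

The graphon has equal blocks indexed by $(h,z)\in[d]\times[M]$. Call $h$ the *height* and $z$ the *code*. The $\lfloor d/n\rfloor$ largest heights are *top* heights. Take two tables $R$ and $H$ of independent uniform signs. For $h>h'$, the pair of blocks $(h,z),(h',z')$ *reads* the entry
$$\begin{cases}R(h,z,h'),&\text{if $h'$ is not a top height},\\ H(h,z,h',z'),&\text{if $h'$ is a top height}.\end{cases}$$
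The graphon $W_{R,H}$ equals $1$ on this pair if the entry is $+1$, and $0$ otherwise. It equals $1/2$ between blocks of equal height.

The following informal count explains the parameters. A vertex with $m$ vertices below it takes its $m$ downward edges from a list of $M$ random rows. This is a real restriction only for the highest $b$ vertices, which lose $0,1,\dots,b-1$ bits. The total is $B$ bits in every sample, because ranks do not fluctuate. We chose $d$ so that these bits nearly exhaust the entropy of the heights. A graph then has about $1/\theta$ explanations. That is enough to keep the law near $Q$, and few enough to expose the codes of the highest vertices.

To make this precise, let $x=((h_i,z_i))_{i\le n}$ be uniform among configurations with distinct heights. Write $G_{x,H}$ for the resulting graph, suppressing $R$.

**Lemma 4.4 (Second moment).** Let $x'$ be an independent copy of $x$, and let $H'$ be either $H$ or an independent copy of $H$. Let $\mathsf O$ be the event that the two height vectors are different but have a value in common. Averaging over the configurations and all tables,
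$$2^N\Pr(G_{x,H}=G_{x',H'},\ \mathsf O)=O(n^{-6}),$$
$$2^N\Pr(G_{x,H}=G_{x',H'})\le1+22\theta+O(n^{-6}).$$

For fixed $R$ and an index $e$ of the table $H$, define
$$\omega_e(G)=2^N\Pr_{x,H}\bigl(G_{x,H}=G,\ \text{and $e$ is the only index of $H$ read by $x$}\bigr),$$
$$\mathcal E(G)=\{e:\ \omega_e(G)\ge\theta/4\}.$$
These depend only on $R$ and the isomorphism class of $G$. The set $\mathcal E(G)$ is a list of candidates for the blocks of the two highest vertices.

**Lemma 4.5 (List recovery).** We have $\ \mathbb E_R\,Q\bigl[\sum_{e\in\mathcal E}\omega_e\bigr]\ge\tfrac14\exp(-1)-o(1)$.

The loss in Theorem 4.1 checks the candidates in $\mathcal E(G)$ against the table $H$. That table has $4^{n-o(n)}$ independent entries, too many for a small family of laws to anticipate.

## 5. Block approximation of random dot product graphs

Let $\varepsilon\in[0,1/4]$. A *random dot product graph with margin $\varepsilon$* has $W(x,y)=\langle x,y\rangle$ on a subset $\Omega$ of a Euclidean unit ball, with all inner products in $[\varepsilon,1-\varepsilon]$. The dimension is unrestricted. Put
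$$r=\min\bigl\{n^{2/3},\sqrt{n/\varepsilon}\bigr\},$$
with $r=n^{2/3}$ when $\varepsilon=0$.

**Theorem 5.1 (Dimension-free number of blocks).** There are absolute constants $c'>0$ and $n_1$ such that the following hold for $n\ge n_1$ and $\varepsilon\in[0,1/4]$.

1. **Sufficiency.** Every random dot product graph $W^\star$ with margin $\varepsilon$ is within total variation $n^{-4}$ of a model with $\lceil n^{10}e^{2r}\rceil$ blocks. If $\varepsilon\ge2^{-n}$, this model lies in the ball $\Gamma_{1/n}$ around $W^\star$.
2. **Necessity.** There is a random dot product graph $W^\star$ with margin $\varepsilon$ such that every block-model law $P$ with at most $e^{c'r}$ blocks satisfies
$$\mathrm{TV}(P,P_{W^\star})\ge1-2e^{-n/20},\qquad \mathrm{KL}(P\Vert P_{W^\star})\ge n/25 .$$

For the working model in part 2, $\Gamma_C^K$ is empty whenever $C<n/25$ and $K\le e^{c'r}$. A Markov chain on $K$-block models inside the ball then has no states.

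## 6. Discussion

The reduction to step graphons can be made uniform over bounded losses, at a worst-case cost of $2^{n+o(n)}$ blocks. A small fixed radius and a one-block working model do not lower this exponent. Faster mixing cannot help either, since the lower bound concerns the states available to the chain.

The results have limits. The loss in Theorem 4.2 comes from a probabilistic argument, and familiar summaries may need far fewer blocks. The construction uses edge probability $1/2$, which makes all rows of a given length equally likely. We do not determine the answer at fixed radius around $G(n,p)$ for other $p$, nor the order of $n-\log_2K_n^\star$. Finally, all statements concern balls of graph laws. They do not bear on the separate procedure of Papamichalis et al. (2026) that reweights posterior draws.

## Supplementary proofs

**Lemma S.1 (Continuity of the radius).** Let $n\ge2$, and let $W^\star$ take values in $[2^{-n},1-2^{-n}]$. If $\mathrm{TV}(P,P')\le n^{-4}$, then
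$$|\mathrm{KL}(P\Vert P_{W^\star})-\mathrm{KL}(P'\Vert P_{W^\star})|\le1/n.$$

*Proof.* The divergence is $P[-\log P_{W^\star}]$ minus the entropy of $P$. Since $0\le-\log P_{W^\star}\le nN\log2$, the first term changes by at most $n^{-3}N\log2$. By Fano's inequality under a maximal coupling, the entropy changes by at most $n^{-4}(N\log2+1+4\log n)$. The sum is at most $n^{-1}\bigl(0.35+(1+4\log n)/n^3\bigr)\le1/n$. ∎

**Lemma S.2 (A net of block models).** For $n\ge2$, the $K$-block laws have an $n^{-4}$-net in total variation of log-cardinality at most $2K^2\log(n^7K+1)$.

*Proof.* Let $m=n^7K$. Round the masses and edge probabilities to multiples of $1/m$, changing the mass vector by at most $K/m$ in total variation and each edge probability by at most $1/m$. Coupling the labels and then the edges changes the graph with probability at most $(nK+N)/m\le n^{-4}$. There are at most $(m+1)^{K+K^2}$ rounded models. ∎

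### Proof of Theorem 3.2

Draw independent positions $\xi_1,\dots,\xi_K$. Let $W_\xi$ have $K$ equal blocks and edge probabilities $W(\xi_k,\xi_l)$.

Let $\iota:[n]\to[K]$ be a uniform injection. For fixed $\xi$, let $P^{(i)}_\xi$ be the graph law in which each vertex $j\le i$ has position $\xi_{\iota(j)}$ and the other vertices have fresh independent positions. Then $P_\xi^{(0)}=P_W$. The law $P_\xi^{(n)}$ is $P_{W_\xi}$ conditioned on all labels being distinct, so it is within $n^2/(2K)$ of $P_{W_\xi}$.

To compare $P_\xi^{(i-1)}$ with $P_\xi^{(i)}$, condition on $\iota(1),\dots,\iota(i-1)$ and on the positions $y$ of all vertices other than $i$. The edges not incident to $i$ have the same conditional law in both models and are independent of row $i$. That row has law
$$\bar p(a)=\mathbb E_x\,p(a\mid x,y)\qquad\text{or}\qquad \hat p(a)=\frac1{K-i+1}\sum_{k\text{ unused}}p(a\mid\xi_k,y).$$
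When $\xi$ is averaged, the unused positions are independent of one another and of $y$. Hence
$$\mathbb E\bigl[|\hat p(a)-\bar p(a)|\ \big|\ y\bigr]\le\Bigl(\frac{\bar p(a)\sup_xp(a\mid x,y)}{K-n+1}\Bigr)^{1/2}.$$
Convexity of total variation and the Cauchy–Schwarz inequality in $a$ give
$$\mathbb E_\xi\,\mathrm{TV}(P_\xi^{(i-1)},P_\xi^{(i)})\le\tfrac12\sqrt{S_n(W)/(K-n+1)}.$$
Summing over $i$ and using $K\ge4n^2$,
$$\mathbb E_\xi\,\mathrm{TV}(P_W,P_{W_\xi})\le\Bigl(\frac1{\sqrt2}+\frac14\Bigr)n\sqrt{S_n(W)/K}.$$
Some $\xi$ therefore satisfies part 1.

For part 2, part 1 approximates each law in $\Gamma_C$ to within $n^{-4}$. By Lemma S.1 the approximation lies in $\Gamma^K_{C+1/n}$. ∎

### Proof of Proposition 3.3

*Upper bound.* Replace $W$ by $U$ on one vertex pair at a time. Consider the step at $\{1,2\}$, and condition on $x_3,\dots,x_n$. Let $f_a(x_1)$ and $g_{a'}(x_2)$ be the probabilities of the rows $a,a'\in\{0,1\}^{n-2}$ from vertices 1 and 2 to the others. Each family is nonnegative and sums to one. The conditional total variation of the step is
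$$\sum_{a,a'}|m_{aa'}|,\qquad\text{where } m_{aa'}=\iint(U-W)(x_1,x_2)\,f_a(x_1)g_{a'}(x_2).$$
Take independent uniform signs $s_{a'}$. The Cauchy–Schwarz and Khintchine inequalities give Littlewood's bound
$$\sum_{a,a'}|m_{aa'}|\le\sqrt{3\cdot2^{n-2}}\ \mathbb E_s\sum_a\Bigl|\sum_{a'}m_{aa'}s_{a'}\Bigr|.$$
For each $s$, the sum over $a$ equals $\iint(U-W)fg$ for some functions $|f|,|g|\le1$, so it is at most $4\|U-W\|_\square$. Summing over the $N$ steps proves the bound.

*Example.* Let $k\in\{n-2,n-3\}$ be even. Let $W(x,y)\in\{0,1\}$ be a nondegenerate alternating bilinear form on $\mathbb F_2^k$, with uniform positions. Put $U=W+(1-2W)/N$. The kernel $1-2W$ is a Hadamard matrix, with $L^2$ operator norm $2^{-k/2}$. Thus
$$\|U-W\|_\square\le2^{-k/2}/N\le8n^{-2}2^{-n/2}.$$

Under $P_W$ the adjacency matrix has rank at most $k$ over $\mathbb F_2$. The law $P_U$ arises from $P_W$ by flipping each pair with probability $1/N$, so exactly one pair is flipped with probability at least $\exp(-1)$. Given that pair, the other $n-2$ positions contain a basis with probability at least $\prod_{i\ge1}(1-2^{-i})>0.28$.

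On this event the principal submatrix on the basis is invertible. Its Schur complement on the flipped pair changes from zero to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The rank therefore exceeds $k$ with $P_U$-probability at least $0.28\exp(-1)>1/10$. ∎

### Proof of Lemma 4.4

**Step 1: two fixed configurations.** Distinct vertex pairs in one configuration read distinct entries, because an index records both heights. Hence $G_{x,H}$ has law $Q$ for each fixed $x$.

Let $T$ be the set of vertices $i$ whose height $h_i$ also occurs in $x'$. Define the injection $\pi:T\to[n]$ by $h'_{\pi(i)}=h_i$, and put $T_0=\{i\in T:z'_{\pi(i)}=z_i\}$.

Let $\mathcal S$ be the set of vertex pairs whose random sign in $G_{x,H}$ is also used in $G_{x',H'}$. If $p=\{i,j\}\in\mathcal S$ and $h_i>h_j$, then $i\in T_0$ and $j\in T$, and $x'$ reads that sign at the pair $\pi p$.

For the graphs to be equal, the $N-|\mathcal S|$ fresh signs of $G_{x',H'}$ must take prescribed values. In addition we need
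$$G_{x,H}(p)=G_{x,H}(\pi p)\qquad(p\in\mathcal S).$$
Since $\pi$ is injective, the equations with $\pi p\ne p$ form disjoint paths and cycles, and each cycle has length at least two. At least half of these equations are therefore independent.

Give a pair $p\subset T$ weight $1$ if $\pi p=p$, and weight $1/2$ otherwise. We have shown that $2^N\Pr(G_{x,H}=G_{x',H'}\mid x,x')$ is at most $2$ raised to the total weight of $\mathcal S$. That weight is at most $\sum_{i\in T_0}a_i$, where $a_i$ is the total weight of the pairs joining $i$ to lower vertices of $T$.

Given the heights, each $i\in T$ belongs to $T_0$ independently with probability $1/M$. Thus
$$2^N\Pr(G_{x,H}=G_{x',H'}\mid h,h')\le\Phi:=\prod_{i\in T}\bigl(1+2^{a_i}/M\bigr).$$

**Step 2: reduction to fixed vertices.** Call $i$ *fixed* if $h_i=h'_i$, and let $s$ be the number of vertices in $[n]$ that are not fixed.

If $i\in T$ is not fixed, at most one pair containing $i$ has weight $1$, so $a_i\le n/2$. All such vertices together contribute at most $(1+2^{b-n/2})^n\le2$ to $\Phi$.

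The $k$th highest fixed vertex has $n-s-k$ fixed vertices below it, so its weight is at most $n-s-k+s/2$. Consequently
$$\Phi\le2\Psi(b-s/2),\qquad\text{where }\Psi(y)=\prod_{k\ge1}(1+2^{y-k}).$$
When $s=0$ we have $\Phi\le\Psi(b)$, and when $s=n$ we have $\Phi\le2$.

For $y\le0$ we have $\Psi(y)\le3$. For $y\ge0$, use $\sum_{k\ge1}(y-k)_+\le y(y-1)/2+1/8$ and $\sum_k2^{-|y-k|}\le3$ to obtain
$$\Psi(y)\le\exp(3)\,2^{1/8}\,2^{y(y-1)/2}\le22\cdot2^{y(y-1)/2}.$$

**Step 3: summation over overlaps.** The case $T=\varnothing$ contributes at most $1$. The case $s=0$ contributes at most $22\cdot2^B/(d)_n=22\theta$. The remaining cases make up $\mathsf O$.

The case $s=n$ with $T\ne\varnothing$ contributes at most $2n^2/d$. A value $1\le s\le n-1$ has probability at most $\binom ns/(d)_{n-s}\le2\binom nsd^{s-n}$, so it contributes at most
$$t_s=4\binom nsd^{s-n}\,\Psi(b-s/2).$$
Recall that $2^B\le d^n$, and consider three ranges.

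- If $1\le s\le b$, then $y=b-s/2$ satisfies $y(y-1)/2\le B-sb/4$. Hence $t_s\le88\,(nd\,2^{-b/4})^s$.
- If $b<s\le n/2$, then $\Psi(b-s/2)\le\Psi(b/2)\le22\cdot2^{B/4}$. Hence $t_s\le88\cdot2^nd^{-n/4}$.
- If $n/2<s\le n-1$, then $b-s/2\le0$ for large $n$. Hence $t_s\le12\,(n/d)^{n-s}$.

Since $d\sim n^8$ and $b/\log n\to\infty$, the total contribution of $\mathsf O$ is $O(n^{-6})$. ∎

### Proof of Lemma 4.5

By the definition of $\omega_e$, the expectation in the lemma is the probability of the following event: $x$ has exactly two top heights, and the index $e$ read by those two vertices lies in $\mathcal E(G_{x,H})$. The probability of exactly two top heights tends to $\exp(-1)/2$. Fix such an $x$.

For $0\le m<n-b$, consider the vertex with exactly $m$ vertices below it. Let $Z_m$ count the codes that, at its height, reproduce its $m$ downward edges. Different heights use disjoint entries of $R$, so the $Z_m$ are independent, with
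$$Z_m\sim1+\mathrm{Bin}(M-1,2^{-m}),\qquad \mathbb E\frac1{Z_m}=\frac{1-(1-2^{-m})^M}{M2^{-m}}\le\frac{2^m}M .$$
By Markov's inequality, $Z=\prod_{m<n-b}(2^mZ_m/M)$ is at least $1/2$ with probability at least $1/2$.

Now keep all heights and the codes of the highest $b$ vertices, and give each remaining vertex any of its $Z_m$ admissible codes. None of those vertices has a top height, so its code affects only its downward edges. Each resulting configuration reads only the index $e$ of $H$. With a fresh copy of $H$, it reproduces $G_{x,H}$ with probability $1/2$. Since $N=\sum_{m<n}m$,
$$\omega_e(G_{x,H})\ge\frac{2^N}{2\,(d)_nM^n}\prod_{m<n-b}Z_m=\frac{2^B}{2\,(d)_n}\,Z=\frac\theta2Z .$$
Thus $e\in\mathcal E(G_{x,H})$ with conditional probability at least $1/2$. ∎

### Proof of Theorem 4.1

Set $u=5000$, $A=1250u$ and $\theta_0=C/(2A^2)$, and use the construction of Section 4.2. Here $\mathbb E$ averages over both tables, and $n$ is large.

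**Step 1: the likelihood ratio.** Put
$$f(G)=2^N\Pr_x(G_{x,H}=G),\qquad \bar f=\mathbb E_Hf,\qquad X=\|f-1\|_{L^2(Q)}.$$
Lemma 4.4 with $H'=H$ and Jensen's inequality give
$$\mathbb EX^2\le25\theta,\qquad \mathbb E\,Q\bar f^{\,2}\le2.\tag{S.1}$$
Since $\sum_e\omega_e\le\bar f$, we also have $|\mathcal E|\le4\bar f/\theta$.

**Step 2: correlation with the table $H$.** Define
$$\phi_e^\pm(G)=2^N\Pr_{x,H}(G_{x,H}=G,\ x\text{ reads }e,\ H_e=\pm1),\qquad \phi_e=\phi_e^+-\phi_e^- .$$
A configuration that does not read $e$ produces a graph independent of $H_e$. Therefore $\phi_e=\mathbb E_H[H_ef]$.

We have $\phi_e^++\phi_e^-\ge\omega_e$. For $e\in\mathcal E$ the larger of $\phi_e^\pm$ is thus at least $\theta/8$, and
$$|\phi_e|=\phi_e^++\phi_e^--2\min(\phi_e^+,\phi_e^-)\ge\omega_e-\frac{16}\theta\phi_e^+\phi_e^- .$$
With $H'$ independent of $H$,
$$\mathbb E\,Q\sum_e\phi_e^+\phi_e^-=2^N\sum_e\Pr\bigl(G_{x,H}=G_{x',H'},\ \text{both read }e,\ H_e=1,\ H'_e=-1\bigr).$$
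Each event on the right implies $\mathsf O$. Indeed, the two configurations share a height. If their height vectors were equal, they would read $e$ at the same vertex pair, and the graphs would differ there.

A configuration reads at most $N$ indices, so Lemma 4.4 bounds the last display by $O(n^{-4})$. Together with Lemma 4.5, this gives
$$\mathbb E\,Q\sum_{e\in\mathcal E}|\phi_e|\ge0.09.\tag{S.2}$$

**Step 3: the loss.** Let
$$L(G)=\sqrt\theta\sum_{e\in\mathcal E(G)}\operatorname{sgn}\bigl(\phi_e(G)\bigr)H_e .$$
Let $\psi$ be $L$ truncated to $[-u,u]$, and set $\ell=\frac12+\frac\psi{2u}$. This function is isomorphism invariant and takes values in $[0,1]$.

The coefficients of $L$ do not depend on $H$, so (S.2) yields $\mathbb E\,Q[(f-1)L]\ge0.09\sqrt\theta$. Moreover,
$$\mathbb E_HL^4\le3\theta^2|\mathcal E|^2\le48\bar f^{\,2},\qquad |L-\psi|\le L^2/u .$$
By (S.1) and the Cauchy–Schwarz inequality, truncation costs at most $5\sqrt\theta\cdot10/u=0.01\sqrt\theta$. Hence $Y=Q[(f-1)\psi]$ satisfies
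$$\mathbb EY\ge0.08\sqrt\theta,\qquad |Y|\le uX .$$

Let $\mathsf G$ be the event $\{X\le A\sqrt\theta,\ Y\ge0.04\sqrt\theta\}$. We have
$$\mathbb E[Y;\,X>A\sqrt\theta]\le\frac{u\,\mathbb EX^2}{A\sqrt\theta}\le0.02\sqrt\theta .$$
It follows that $0.08\le0.02+0.04+uA\Pr(\mathsf G)$, so $\Pr(\mathsf G)\ge0.02/(uA)$.

**Step 4: the graphon adversary.** The law of $W=W_{R,H}$ is $P_W=(1-\beta)fQ+\beta P'$ for some law $P'$, where $\beta\le n^2/d$ is the probability of a repeated height. On $\mathsf G$, convexity gives
$$\mathrm{KL}(P_W\Vert Q)\le\log(1+X^2)+\beta N\log2\le A^2\theta+o(1)\le C .$$
On the same event,
$$P_W\ell-Q\ell\ge\frac Y{2u}-\beta\ge c\sqrt C,\qquad\text{with } c=\frac1{100uA}.$$

**Step 5: the family $\mathcal F$.** Fix any $R$, and let $q_e=Q(e\in\mathcal E)$. Markov's inequality gives $q_e\le4Q\omega_e/\theta$. Reading $e$ requires two specified blocks to be sampled, so
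$$Q\omega_e\le\frac{n^2}{d(d-1)M^2},\qquad \sum_eQ\omega_e\le1 .$$
Hence $\sum_eq_e^2\le M^{-2}$ for large $n$.

For $P\in\mathcal F\cup\{Q\}$, let $\tilde P$ be the measure $\min(P,2^bQ)$. The function $H\mapsto\tilde P\psi$ is odd, so its mean is zero. Flipping $H_e$ changes it by at most $c_e=2^{b+1}q_e$. The bounded differences inequality (McDiarmid, 1989) bounds the probability of a deviation $t$ by $2\exp(-2t^2/\sum_ec_e^2)$. Thus
$$\Pr_H\bigl(|\tilde P\psi|>1/n\bigr)\le2\exp\Bigl(-\frac{4^{n-2b}}{2n^2}\Bigr).$$
Since $2b\le8\kappa_n+4$, a union bound shows that, with probability $1-o(1)$, we have $|\tilde P\psi|\le1/n$ for all $P\in\mathcal F\cup\{Q\}$. Fix tables for which this and $\mathsf G$ both hold.

It remains to remove the truncation of $P$. The negative part of $\log(dP/dQ)$ has $P$-mean at most $1$. So the mass of $P-\tilde P$ is at most
$$P\bigl(dP/dQ>2^b\bigr)\le\fr{1+\mathrm{KL}(P\Vert Q)}{b\log2}.$$
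As $\tilde Q=Q$, we conclude that
$$|P\ell-Q\ell|\le\frac1{un}+\frac{1+\mathrm{KL}(P\Vert Q)}{2b\log2}\le\frac{1+\mathrm{KL}(P\Vert Q)}{4\sqrt n}.\qquad∎$$

### Proof of Theorem 4.2 and Corollary 4.3

Take for $\mathcal F$ the net of Lemma S.2 with $K=\lfloor2^{n-10\kappa_n}\rfloor$. Its log-cardinality is $O(nK^2)$, which is at most $4^{n-9\kappa_n}$ for large $n$. Let $\ell$ be the loss given by Theorem 4.1.

Every $P\in\Gamma_{C'}^K$ is within $n^{-4}$ of a member of $\mathcal F$. By Lemma S.1, that member has divergence at most $C'+1/n$ from $Q$. Hence
$$|P\ell-\rho_0|\le n^{-4}+\frac{1+C'+1/n}{4\sqrt n}\le\frac{1+C'}{\sqrt n}.$$
Taking $C'=C+\eta$ gives the lower bound on $K_n^\star$. Theorem 3.2 gives the upper bound.

For the corollary, suppose $\mathcal F\subset\Gamma_C$ and $\log|\mathcal F|\le4^{n-9\kappa_n}$. Theorem 4.1 provides a law in $\Gamma_C$ at distance at least $c\sqrt C-o(1)>\eta$ from all of $\mathcal F$. So $\mathcal F$ is not an $\eta$-net.

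Conversely, Theorem 3.2 and Lemma S.2 cover all graphon laws by $\exp(n^{O(1)}4^n)$ balls of radius $2n^{-4}$. Choosing a point of $\Gamma_C$ in each ball that meets it gives an $\eta$-net for large $n$. ∎

### Proof of Theorem 5.1

**Step 1: the row complexity.** We show that $\log S_n(W^\star)\le2r$. Fix $y_1,\dots,y_{n-1}\in\Omega$. Let $\Pi$ be the Euclidean projection onto the closed convex set
$$\{w:\ \varepsilon\le\langle w,y_j\rangle\le1-\varepsilon\text{ for all }j\},$$
which contains $\Omega$. Put $\alpha=r/(2n)$ and $\lambda=2\alpha(\alpha+\varepsilon)$.

Given a row $a$, start from $w_1=\Pi(0)$. Let $v_j$ be $\langle w_j,y_j\rangle$ if $a_j=1$, and $1-\langle w_j,y_j\rangle$ otherwise. Update by
$$g_j=\frac{(2a_j-1)y_j}{v_j+\alpha},\qquad w_{j+1}=\Pi(w_j+\lambda g_j).$$
For $x\in\Omega$, let $p_j$ be the probability of $a_j$ under $x$. The inequality $\log t\le t-1$ gives
$$\log\frac{p_j}{v_j+\alpha}\le\langle x-w_j,g_j\rangle-\frac\alpha{v_j+\alpha}.$$
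Projection does not increase the distance to $x$, so
$$\langle x-w_j,g_j\rangle\le\frac{|w_j-x|^2-|w_{j+1}-x|^2}{2\lambda}+\frac\lambda{2(v_j+\alpha)^2}.$$
Since $v_j\ge\varepsilon$, the last term is at most $\alpha/(v_j+\alpha)$. Summing over $j$ and using $|w_1-x|\le1$ yields
$$p(a\mid x,y)\le e^{1/(2\lambda)}\prod_j(v_j+\alpha).$$
Each $w_j$ depends only on $a_1,\dots,a_{j-1}$, so the product sums over $a$ to $(1+2\alpha)^{n-1}$. Therefore
$$\log S_n(W^\star)\le\frac1{4\alpha(\alpha+\varepsilon)}+2\alpha n\le2r .$$
For the last inequality, use $1/(4\alpha^2)=r$ if $r=n^{2/3}$, and $1/(4\alpha\varepsilon)=r/2$ otherwise. Part 1 now follows from Theorem 3.2 and Lemma S.1.

**Step 2: the working model for part 2.** Let $D=\lfloor c_0r\rfloor$, where $c_0>0$ is a small absolute constant. Note that $D\to\infty$ uniformly in $\varepsilon$. Each vertex takes one of two forms, with probability $1/2$ each:

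- an *anchor* of uniform class $j\in[D]$, with position $(\sqrt\varepsilon,\ \mathbf e_j/2)$, where $\mathbf e_j$ is the $j$th coordinate vector;
- a vertex of class $0$, with position $(\sqrt\varepsilon,\ z/(2\sqrt D))$ for a uniform $z\in\{0,1\}^D$.

All inner products lie in $[\varepsilon,\varepsilon+1/4]$, so this model has margin $\varepsilon$. A class-$0$ vertex $i$ is joined to an anchor of class $j$ with probability $\varepsilon+\gamma z_{ij}$, where $\gamma=1/(4\sqrt D)$.

**Step 3: a typical set for independent edges.** Let $\Theta$ be any matrix of edge probabilities, and let $\nu:[n]\to\{0,\dots,D\}$ be any assignment of classes. A *cell* is a pair $(i,j)$ with $\nu(i)=0$ and $j\in[D]$. Let $E_{ij}$ count the edges from $i$ to class $j$, and let $\mu_{ij}(\Theta)$ be its mean under $\Theta$. Call the cell *deviant* if
$$\bigl|\sqrt{E_{ij}}-\sqrt{\mu_{ij}(\Theta)}\bigr|>20 .$$
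Under $\Theta$ the variance of $E_{ij}$ is at most its mean, so the square of this difference has expectation at most $1$. Different cells use disjoint edges. They are therefore deviant independently, each with probability at most $1/400$.

By the Chernoff bound, at least $nD/64$ cells are deviant with probability at most $(64e/400)^{nD/64}\le2^{-nD/64}$. Let $\mathcal T(\Theta)$ be the set of graphs with fewer than $nD/64$ deviant cells for every $\nu$. Its complement has $\Theta$-probability at most $(D+1)^n2^{-nD/64}\le e^{-n}$.

Now let $P$ be a $K$-block law with $\log K\le D/128$. Write $\Theta_\sigma$ for its edge probabilities given the labels $\sigma\in[K]^n$, and put $\mathcal B=\bigcup_\sigma\mathcal T(\Theta_\sigma)$. Then $P(\mathcal B)\ge1-e^{-n}$.

**Step 4: the working model avoids $\mathcal B$.** Sample from $W^\star$, with true classes $\nu$ and edge probabilities $\Theta^\star$. Call an anchor class *large* if it has at least $n/(8D)$ vertices.

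Class $0$ has fewer than $n/4$ vertices with probability at most $e^{-n/8}$. Any fixed $\lceil D/2\rceil$ anchor classes have expected total size at least $n/4$. If none of them is large, their total size is below a quarter of its mean, which has probability at most $e^{-n/16}$. Outside an event of probability $e^{-n/8}+2^De^{-n/16}$, there are thus $m\ge nD/8$ cells with a large class. Condition on such a $\nu$.

In each of these cells, $\sqrt{\mu_{ij}(\Theta^\star)}$ takes one of two values, according to the bit $z_{ij}$. The square of their difference is at least
$$\frac n{8D}\cdot\frac{\gamma^2}{4(\varepsilon+\gamma)}=\frac n{512\,(D^2\varepsilon+D^{3/2}/4)}\ge\frac1{512\,(c_0^2+c_0^{3/2})}.$$
Choose $c_0$ so that this exceeds $80^2$.

For each $\sigma$, guess $z_{ij}$ by choosing the value closer to $\sqrt{\mu_{ij}(\Theta_\sigma)}$. The guess is correct whenever the cell is deviant for neither $\Theta^\star$ nor $\Theta_\sigma$. So if the graph lies in $\mathcal T(\Theta^\star)\cap\mathcal T(\Theta_\sigma)$, at most $nD/32\le m/4$ guesses are wrong.

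The guesses depend only on $(\sigma,\nu)$, while the bits are independent and uniform given $\nu$. By Hoeffding's inequality, a fixed $\sigma$ makes so few errors with probability at most $e^{-m/8}\le e^{-nD/64}$. Consequently
$$P_{W^\star}(\mathcal B)\le e^{-n}+e^{-n/8}+2^De^{-n/16}+K^ne^{-nD/64}\le e^{-n/20}$$
for large $n$. This proves the total variation bound. Data processing gives
$$\mathrm{KL}(P\Vert P_{W^\star})\ge P(\mathcal B)\log\frac1{P_{W^\star}(\mathcal B)}-\log2\ge n/25 .$$
Part 2 follows with $c'=c_0/256$. ∎
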